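\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hn}{\mathbb{H}_n}
\newcommand{\dtau}{\mathbb{D}_{\tau_n}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\com}{com}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Approximate Unitary Joint Block Diagonalization without Gap Assumptions in Nearly Matrix Multiplication Time, with an Extension to Non-unitary Diagonalizers}
\author{Claude}
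\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the approximate general joint block diagonalization (GJBD) problem for $n$-by-$n$ matrices $\{A_i\}_{i=0}^p$ of norm at most one, where the number and the sizes of the blocks are unknown.
Given $\eps$, a randomized method finds a unitary diagonalizer that has backward error $O(n^6\eps)$ and at least as many blocks as any unitary diagonalizer of backward error $\eps$.
This holds for every matrix set, with no assumption on gaps, multiplicities or uniqueness, and also for real orthogonal diagonalizers.
The method uses $p\log^{O(1)}(np/\eps)$ matrix products and inversions and one Hermitian eigendecomposition. For complex data its bit cost is nearly that of $p$ matrix multiplications.
In exact arithmetic, a similar guarantee holds against non-unitary diagonalizers whose diagonal blocks are balanced, with a further polynomial loss in $n$, $p$ and the norm of the diagonalizer, provided $\eps$ is small in terms of that norm and $n$.
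Almost all blocks can be balanced, and so can all blocks of a set containing a positive definite matrix.
The proofs rest on a level spacing estimate for block scalar random perturbations and on a multiscale filter built from random words of unitary matrices.

\medskip
\noindent{\bf Key words.} general joint block diagonalization, backward error, spectral sparsification, level spacing, operator scaling.

\medskip
\noindent{\bf MSC.} 15A21, 15A69, 65F15, 68W20.
\end{abstract}

\section{Introduction}\label{sec:intro}

Joint block diagonalization separates a family of matrices into smaller families that do not interact.
It recovers groups of dependent sources in independent subspace analysis \cite{theis}, and it reduces semidefinite programs with symmetry \cite{murota}.
When the blocks are not known in advance, one asks for as many of them as possible. This is the general joint block diagonalization (GJBD) problem.
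For inexact data there are two competing aims, many blocks and a small error, which we formalize first.

Throughout, $\F$ is $\mathbb{R}$ or $\mathbb{C}$, and $\mathcal{A}=\{A_i\}_{i=0}^p\subset\F^{n\times n}$, with $p\ge1$ and $n\ge2$, is scaled so that $\|A_i\|_2\le1$ for all $i$.
Diagonalizers and perturbations have entries in $\F$. Thus a unitary diagonalizer of real data is real orthogonal.

\begin{definition}
A partition of $n$ is a tuple $\tau_n=(n_1,\dots,n_t)$ of positive integers with sum $n$, and $\card(\tau_n)=t$.
Let $\dtau$ be the set of block diagonal matrices with blocks of orders $n_1,\dots,n_t$.
For a nonsingular $W$, the backward error of $(\tau_n,W)$ is
\[
\beta(\tau_n,W)=\min\Big\{\Big(\sum_{i=0}^p\|E_i\|_F^2\Big)^{1/2}\ \Big|\ W^{\HH}(A_i-E_i)W\in\dtau\ \text{for all } i\Big\}.
\]
\end{definition}

If $W$ is unitary, $\beta(\tau_n,W)$ is the total Frobenius norm of the off-block diagonal parts of the matrices $W^{\HH}A_iW$.

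\medskip
\noindent\textbf{The approximate GJBD problem.}\quad
Given $\mathcal{A}$ and $\eps\in(0,1]$, maximize $\card(\tau_n)$ subject to $\beta(\tau_n,W)\le\eps$.
The problem is called unitary if $W$ must be unitary, and its maximum is then denoted by $t(\eps)$.
\medskip

Existing algebraic methods are of two kinds.
Maehara and Murota \cite{maehara} diagonalize a random matrix that nearly commutes with all the $A_i$, and Cai and Liu \cite{cailiu} extend this to non-orthogonal diagonalizers.
These methods control the error. They need the near-null space of an operator on $n^2$ unknowns, which takes $O(pn^6)$ flops by a dense SVD, or a gap dependent number of Krylov steps.
Cai and Li \cite{caili} prove that the blocks can be identified when the noiseless problem has a unique solution and the noise is sufficiently small.

The second kind uses the matrix polynomial $\sum_i\lambda^iA_i$.
Cai, Cheng and Shi \cite{ccs}, whose paper is our starting point, show that $n$ linearly independent eigenvectors form a diagonalizer after a permutation, provided their eigenvalues have geometric multiplicity one. This suggests a cost of order $n^3$.
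For noisy data they prove that a good permutation exists, with a constant depending on eigenvalue separations, and they search for the partition by a clustering heuristic.

For blocks of order one, He and Kressner \cite{he} obtain an error bound free of gaps. For a single matrix, backward stable diagonalization takes nearly matrix multiplication time \cite{banks,shah}.
For unknown blocks we know of no earlier polynomial time method that attains $t(\eps)$ blocks on every input with an error at most a polynomial multiple of $\eps$.
We give such a method, and its cost is close to that of $p$ matrix products. Each of the following holds with probability at least $1/2$, which repetition amplifies.

\begin{itemize}
\item[(a)] For every $\mathcal{A}$ and $\eps$ we compute $\tau_n$ and a unitary $W$ with
\[
\card(\tau_n)\ge t(\eps),\qquad \beta(\tau_n,W)=O(n^6\eps),
\]
using $\tO(p)$ matrix operations, of which only one is an eigendecomposition (Theorem~\ref{thm:unitary}).
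For $\F=\mathbb{C}$ the bit cost is $\tO(pn^{\omega_0})$, for any fixed $\omega_0$ larger than the exponent of matrix multiplication (Theorem~\ref{thm:bit}).

\item[(b)] Suppose that $\mathcal{A}$ is within $\eps$ of a set which some $V$ with $\|V\|_2^2\le\kappa$ brings to a balanced block diagonal form (Definition~\ref{def:bal}), where $\kappa\ge1$ and $16\sqrt n\kappa\eps\le1$.
Then $\tO(p)$ matrix operations in exact arithmetic give at least as many blocks, with backward error $O(p\kappa^2n^7\eps)$ (Theorem~\ref{thm:nonunitary}).
If $A_0\succeq\alpha I$ and $48\sqrt n\eps\le\alpha$, this covers all nonsingular diagonalizers (Corollary~\ref{cor:def}).
\end{itemize}

Section~\ref{sec:pre} collects three known facts and explains the obstacles.
Section~\ref{sec:main} proves the main results and credits the techniques where they are used.
Section~\ref{sec:method} assembles the method and treats finite precision, and Section~\ref{sec:con} concludes.

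\medskip
\noindent{\bf Notations.}\quad
$\hn$ is the real Euclidean space of complex Hermitian matrices with $\langle X,Y\rangle=\tr(XY)$.
For operators on $\hn$, the adjoint is $(\cdot)^*$ and the operator norm is $\|\cdot\|$. The positive semidefinite order is $\preceq$, and $\imath=\sqrt{-1}$.
For $X\in\hn$ we put $X_{\F}=X$ if $\F=\mathbb{C}$, and let $X_\F$ be the entrywise real part of $X$ if $\F=\mathbb{R}$.
A \emph{matrix operation} is a product, a linear combination of two matrices, an inversion, or a Hermitian eigendecomposition (including the evaluation of an elementary function at the eigenvalues), of order at most $2n$.
The symbol $\tO$ hides a fixed power of $\log(np/\eps)$.

\section{Preliminary and motivation}\label{sec:pre}

For $X\in\hn$ define the seminorm
\[
\com(X)=\Big(\sum_{i=0}^p\|A_iX-XA_i\|_F^2\Big)^{1/2}\le2\sqrt{p+1}\,\|X\|_F .
\]
The map $X\mapsto X_\F$ does not increase $\com(X)$, $\|X\|_2$ or $\|X\|_F$.
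The first lemma is the error control principle of \cite{maehara}.

\begin{lemma}\label{lem:cut}
Let $X=W\diag(\lambda_1,\dots,\lambda_n)W^{\HH}$ with $W$ unitary and $\lambda_1\le\dots\le\lambda_n$.
Form $\tau_n$ by cutting this list wherever $\lambda_{a+1}-\lambda_a>\delta$. Then $\beta(\tau_n,W)\le\com(X)/\delta$.
\end{lemma}

\begin{proof}
The $(a,b)$ entry of $W^{\HH}(A_iX-XA_i)W$ is $(\lambda_b-\lambda_a)(W^{\HH}A_iW)_{ab}$.
\end{proof}

The second is the standard spectral averaging bound, see for instance \cite{cgk}.

\begin{lemma}\label{lem:avg}
Let $Y\in\hn$, let $P$ be an orthogonal projector of rank $\nu$, and let $\varphi$ be a finite sum of indicator functions of compact intervals. Then
\[
\int_{\mathbb{R}}\tr\big(P\varphi(Y+gP)\big)\,dg\le\nu\int_{\mathbb{R}}\varphi(x)\,dx .
\]
Moreover, the numbers of eigenvalues of $Y$ and of $Y+gP$ in any interval differ by at most $\nu$.
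\end{lemma}

\begin{proof}
Let $N_g(x)$ count the eigenvalues of $Y+gP$ larger than $x$.
By interlacing, $0\le N_b(x)-N_a(x)\le\nu$ for $a<b$, and likewise for the eigenvalues that are at least $x$. This gives the second claim.
For the first, approximation from above lets us take $\varphi\ge0$ continuous with compact support. Let $\phi'=\varphi$.
The integrand is the derivative of $\tr\phi(Y+gP)$, so its integral over $[a,b]$ is $\int\varphi(x)(N_b(x)-N_a(x))\,dx$.
\end{proof}

The third is the rectangular matrix Freedman inequality \cite[Corollary 1.3]{tropp}.

\begin{lemma}\label{lem:freedman}
Let $\xi_1,\dots,\xi_m$ be a martingale difference sequence of $d$-by-$d$ matrices.
Suppose that almost surely $\|\xi_l\|\le a$ for all $l$, and both $\sum_l\E_{l-1}\xi_l\xi_l^*$ and $\sum_l\E_{l-1}\xi_l^*\xi_l$ have norm at most $z$. Then, for $y>0$,
\[
\Pr\Big(\Big\|\sum_l\xi_l\Big\|\ge y\Big)\le2d\exp\Big(-\frac{y^2/2}{z+ay/3}\Big).
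\]
\end{lemma}

Lemma~\ref{lem:cut} suggests drawing a random $X$ with small $\com(X)$ and cutting its spectrum. There are two obstacles.

First, the spectrum must have enough wide gaps. If blocks are repeated, as in $A_i=\diag(D_i,D_i)$, then $X$ need not commute even approximately with the projectors of a given solution.
If the couplings between blocks take many different magnitudes, no threshold separates noise from signal. Perturbation theory for a fixed solution then says little.

Second, $X$ must be found quickly. Averaging over conjugations by generators, as in Dixon's method \cite{dixon}, can take a power of $1/\eps$ steps.
Squaring the averaging operator would remove this dependence, but it squares the number of terms each time.

\section{Main results}\label{sec:main}

Subsections~\ref{sub:cluster} and \ref{sub:filter} remove the two obstacles. Subsections~\ref{sub:unitary} and \ref{sub:nonunitary} treat the GJBD problems.

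\subsection{On the number of eigenvalue clusters}\label{sub:cluster}

For projectors of rank one, the following theorem is a form of Minami's estimate \cite{minami}.
Combining spectral averaging with interlacing is an idea of Combes, Germinet and Klein \cite{cgk}, used for higher ranks in \cite{hislop} to bound the size of a cluster.
Such a bound does not give $t$ clusters when the ranks differ. We therefore weight each projector by the inverse of its rank.

\begin{theorem}\label{thm:cluster}
Let $P_1,\dots,P_t$ be orthogonal projectors of ranks $n_j\ge1$ with sum $I$, and let $Y\in\hn$ be arbitrary.
Let $g_j\sim N(0,1/n_j)$ be independent, and put $H=Y+\sum_jg_jP_j$.
The probability that fewer than $t$ intervals of length at most $\ell$ cover the spectrum of $H$ is at most $nt\ell/\sqrt{2\pi}$.
\end{theorem}

\begin{proof}
Let $\varphi_j(x)$ be the number of eigenvalues of $H-g_jP_j$ in $[x-\ell,x+\ell]$. This function does not depend on $g_j$, and $\int\varphi_j=2n\ell$.

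Suppose that $I_1,\dots,I_u$ is such a cover, with $u<t$. We may take the intervals to be disjoint and each to contain an eigenvalue.
Let $Q_a$ be the spectral projector of $H$ for $I_a$, and let $m_a$ be its rank.
By Lemma~\ref{lem:avg}, $\varphi_j\ge\max\{m_a-n_j,0\}$ on $I_a$. Since $\sum_aQ_a=\sum_jP_j=I$,
\begin{align*}
1\le t-u&=\sum_{a,j}\tr(P_jQ_a)\Big(\frac1{n_j}-\frac1{m_a}\Big)\\
&\le\sum_{a,j}\tr(P_jQ_a)\frac{\max\{m_a-n_j,0\}}{n_j(n_j+1)}
\le\sum_{j}\frac{\tr(P_j\varphi_j(H))}{n_j(n_j+1)} .
\end{align*}
The last sum is a nonnegative random variable that does not depend on the cover.
The density of $g_j$ is at most $\sqrt{n_j/(2\pi)}$. Integrating over $g_j$ first and using Lemma~\ref{lem:avg}, we bound the mean of the $j$th term by
\[
\sqrt{\frac{n_j}{2\pi}}\cdot\frac{2n\ell}{n_j+1}\le\frac{n\ell}{\sqrt{2\pi}} .
\]
Markov's inequality finishes the proof.
\end{proof}

\subsection{On fast filtering}\label{sub:filter}

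For a complex unitary $U$ let $\pi(U)X=UXU^{\HH}$, which is an orthogonal operator on $\hn$.
A \emph{step} from a list $(U_1,\dots,U_k)$ is the random matrix $u$ that equals $I$ with probability $1/2$ and each of $U_a$, $U_a^{\HH}$ with probability $1/(4k)$.
To the list we attach
\begin{equation}\label{eq:lap}
\Phi=\E\,\pi(u),\qquad L=I-\Phi=\frac1{4k}\sum_{a=1}^k(\pi(U_a)-I)^*(\pi(U_a)-I).
\end{equation}
Both operators are self-adjoint, with spectrum in $[0,1]$.

Let $s>0$ be a threshold and $\theta\in(0,1)$ a failure probability. With a sufficiently large absolute constant $C_0$, set
\begin{gather*}
q=2(p+1),\qquad \Lambda=\big\lceil C_0\log\big(nq(1+1/s)/\theta\big)\big\rceil,\qquad m=64\Lambda^2,\qquad r=\sqrt{m/2},\\
\eta=\frac1{4\Lambda},\qquad v=2(2q+\Lambda),\qquad \rho=100v\Lambda,\qquad k=80\rho\Lambda^3 .
\end{gather*}
Let $J\ge0$ be the least integer with $\sigma:=sr^J/\sqrt{8q}\ge1$, and put $s_j=sr^{J-j}$. Note that $r\ge5$ and $J\le\Lambda$.

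\medskip
\noindent\textbf{The construction.}\quad
Let $H_1,\dots,H_q$ be the Hermitian matrices $(A_i+A_i^{\HH})/(2\sigma)$ and $(A_i-A_i^{\HH})/(2\imath\sigma)$.
List $0$ consists of their Cayley transforms $(I+\imath H_a)(I-\imath H_a)^{-1}$.
List $j+1$ consists of $k$ independent words, each the product of $m$ independent steps from list $j$.
Let $\Phi_j,L_j$ belong to list $j$, and define
\[
\Theta_j=\Phi_j^m,\qquad \Psi_0=I,\qquad \Psi_j=\Theta_0\Theta_1\cdots\Theta_{j-1}.
\]
These maps are averages of unitary conjugations, so they increase neither $\|\cdot\|_2$ nor $\|\cdot\|_F$.

Alternating powering with sparsification is familiar for graphs \cite{rv,ps}, and random words are used to enlarge generating sets of groups in \cite{babai}.
The point here is that one list length $k$, equal to $p$ up to logarithms, suffices at all levels.

\begin{theorem}\label{thm:filter}
With probability at least $1-\theta$, every $X\in\hn$ satisfies
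\begin{align}
\com(\Psi_jX)&\le s_j\|X\|_F, && 0\le j\le J,\label{eq:smooth}\\
\|X-\Theta_jX\|_F&\le6\com(X)/s_{j+1}, && 0\le j<J,\label{eq:keep}\\
\|X-\Psi_JX\|_F&\le8\com(X)/s.\label{eq:keepall}
\end{align}
Building the lists takes $q$ inversions and $O(p\Lambda^8)$ products and linear combinations. Applying any $\Psi_j$ or $\Psi_j^*$ takes $O(p\Lambda^8)$ more.
\end{theorem}

The heart of the proof is the following lemma.

\begin{lemma}\label{lem:sparse}
With probability at least $1-\theta$, for all $0\le j<J$,
\begin{equation}\label{eq:sparse}
\frac{1-\eta}2(I-\Theta_j)\preceq L_{j+1}\preceq\frac{1+\eta}2(I-\Theta_j).
\end{equation}
\end{lemma}

\begin{proof}
Every $\pi(U)$ that occurs fixes $\ker L_0$ pointwise and preserves its orthogonal complement.
We restrict all operators to that complement, which has dimension at most $n^2$ and may be assumed nonzero.

Put $\gamma=(1+\eta)/(1-\eta)$ and $v_j=(2q+j)\gamma^j$. Since $\gamma^\Lambda\le e^{2/3}<2$, we have $2\le v_j\le v$ for $j\le J$.
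Put $\vartheta=2n^2e^{-\Lambda}$. The numbers $m,\rho,k$ are $O(q\Lambda^5)$, so a large $C_0$ ensures
\begin{equation}\label{eq:small}
2m\rho\vartheta\le\eta,\qquad \Lambda(k+2)\vartheta\le\theta .
\end{equation}
Along with \eqref{eq:sparse} we prove by induction that $L_j\succ0$, and that for a step $u$ from list $j$ the operator $b(u)=(\pi(u)-I)L_j^{-1/2}$ satisfies
\begin{equation}\label{eq:ind}
\|b(u)\|^2\le\rho\ \text{ always},\qquad \E\,b(u)b(u)^*\preceq v_jI .
\end{equation}
For $j=0$, \eqref{eq:lap} gives $\|b(u)\|^2\le4q$, and $b(u)=0$ with probability at least $1/2$. So \eqref{eq:ind} holds.

Condition on a list $j$ that satisfies the hypothesis, and drop the index from $\Phi,L,\Theta$.
Let $R=L^{-1}$ and $R'=(I-\Theta)^{-1}$. For $0\le x\le1$,
\begin{equation}\label{eq:scalar}
mx^m(1-x)\le1-x^m\le m(1-x),
\end{equation}
and therefore
\begin{equation}\label{eq:green}
R/m\preceq R'\preceq R/m+I .
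\end{equation}
For a word $w=u_1\cdots u_m$ let $c(w)=(\pi(w)-I)R'^{1/2}$.
The word $w^{\HH}$ has the same law as $w$, and $c(w^{\HH})=-\pi(w)^*c(w)$.
From $\E\,\pi(u)=\Phi$ and $\E\,\pi(w)=\Theta$ we get $\E\,b^*b=\E\,c^*c=2I$.

\emph{Step 1: the mean of $cc^*$ grows only additively.}
For an operator $Z$ let $\mathcal{K}(Z)=\E\,\pi(u)Z\pi(u)^*$. The map $\mathcal{K}$ preserves the order $\preceq$ and fixes $I$.
Since $\Phi R=R-I$ and $\Theta R'=R'-I$, expanding the products gives
\[
\E\,bb^*=\mathcal{K}(R)-R+2I,\qquad \E\,cc^*=\mathcal{K}^m(R')-R'+2I .
\]
By \eqref{eq:ind}, $\mathcal{K}(R)\preceq R+(v_j-2)I$, and so $\mathcal{K}^m(R)\preceq R+m(v_j-2)I$. Now \eqref{eq:green} yields
\begin{equation}\label{eq:row}
\E\,cc^*\preceq\mathcal{K}^m(R)/m+I-R/m+2I\preceq(v_j+1)I .
\end{equation}

\emph{Step 2: $c(w)$ is rarely large.}
Telescoping gives
\[
(\pi(w)-I)R^{1/2}=\sum_{l=1}^m\pi(u_1\cdots u_{l-1})\,b(u_l).
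\]
With \eqref{eq:green}, this shows that $\|c(w)\|^2\le m\rho+4\le2m\rho$ always.
We have $\E\,b=-L^{1/2}$, so $\xi_l=\pi(u_1\cdots u_{l-1})(b(u_l)+L^{1/2})$ is a martingale difference sequence.
It satisfies $\|\xi_l\|\le2\sqrt\rho$, and both $\E_{l-1}\xi_l\xi_l^*$ and $\E_{l-1}\xi_l^*\xi_l$ are at most $vI$.
By Lemma~\ref{lem:freedman}, except with probability $\vartheta$,
\[
\Big\|\sum_l\xi_l\Big\|\le\sqrt{2mv\Lambda}+\tfrac43\Lambda\sqrt\rho=\sqrt m\big(\sqrt{2v\Lambda}+\sqrt\rho/6\big).
\]
Let $\Pi$ be the spectral projector of $L$ for $(0,1/m]$.
Then $\|L^{1/2}\Pi\|\le m^{-1/2}$, and $R'\preceq R\Pi/m+2I$ by \eqref{eq:green}.
Hence, except with probability $\vartheta$,
\begin{align*}
\|c(w)\|^2&\le\frac1m\|(\pi(w)-I)R^{1/2}\Pi\|^2+8
\le\big(\sqrt{2v\Lambda}+\sqrt\rho/6+1\big)^2+8\\
&\le6v\Lambda+\rho/12+11\le\rho/4 .
\end{align*}
Call $w$ good if $\|c(w)\|^2\le\rho/4$.

\emph{Step 3: sampling.}
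Define $Z_1(w)=c(w)^*c(w)$ and $Z_2(w)=\frac12\big(c(w)c(w)^*+c(w^{\HH})c(w^{\HH})^*\big)$ for good $w$, and let both be zero otherwise.
These operators lie between $0$ and $\rho I$.
Their means are at most $\mu_1I$ and $\mu_2I$, where $\mu_1=2$ and $\mu_2=v_j+1$ by \eqref{eq:row}.
Also $\|\E Z_1-2I\|\le2m\rho\vartheta\le\eta$.

Apply Lemma~\ref{lem:freedman} to $k$ independent copies of $Z_h-\E Z_h$, with $a=\rho$, $z=k\rho\mu_h$ and $y=k\eta\mu_h/2$.
The sample mean $\bar Z_h$ is within $\eta\mu_h/2$ of $\E Z_h$, except with probability $2n^2\exp(-k\eta^2/(5\rho))=\vartheta$.
Thus, except with probability $(k+2)\vartheta$, all $k$ words are good and
\[
\|\bar Z_1-2I\|\le2\eta,\qquad \bar Z_2\preceq(1+\eta)(v_j+1)I .
\]
In that case $L_{j+1}=\frac14R'^{-1/2}\bar Z_1R'^{-1/2}$, which proves \eqref{eq:sparse}.
Consequently $L_{j+1}^{-1}\preceq2R'/(1-\eta)\preceq4R'$.
For a step from the new list we obtain $\|b\|^2\le\rho$ and
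\[
\E\,bb^*\preceq\bar Z_2/(1-\eta)\preceq\gamma(v_j+1)I\preceq v_{j+1}I .
\]
This closes the induction. By \eqref{eq:small}, the total failure probability is at most $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:filter}]
The Cayley transforms of $x,y\in[-1,1]$ are at a distance between $|x-y|$ and $2|x-y|$.
For Hermitian $X$ we have $\sum_a\|H_aX-XH_a\|_F^2=\com(X)^2/\sigma^2$, because Hermitian and skew-Hermitian matrices are orthogonal in the real Frobenius inner product.
Working in an eigenbasis of each $H_a$, we get
\begin{equation}\label{eq:energy}
\frac{\com(X)^2}{4q\sigma^2}\le\langle X,L_0X\rangle\le\frac{\com(X)^2}{q\sigma^2}.
\end{equation}
Assume \eqref{eq:sparse}. Together with \eqref{eq:scalar} it gives
\[
\Theta_jL_j\Theta_j\preceq\frac{I-\Theta_j}{m}\preceq\frac{L_{j+1}}{(1-\eta)r^2},\qquad L_{j+1}\preceq(1+\eta)r^2L_j .
\]
Iterating, and using $L_j\preceq I$ and $\gamma^J\le2$, we find $\Psi_j^*L_0\Psi_j\preceq2r^{-2j}I$ and $L_j\preceq2r^{2j}L_0$.
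Since $s_j^2=8q\sigma^2r^{-2j}$, the first of these and \eqref{eq:energy} prove \eqref{eq:smooth}. The second proves \eqref{eq:keep}, because
\[
\|X-\Theta_jX\|_F^2\le\langle X,(I-\Theta_j)X\rangle\le2r^2\langle X,L_jX\rangle\le32\com(X)^2/s_{j+1}^2 .
\]
Inequality \eqref{eq:keepall} follows from \eqref{eq:keep}, $r\ge5$ and the identity
\begin{equation}\label{eq:tele}
I=\Psi_J+\sum_{j<J}\Psi_j(I-\Theta_j).
\end{equation}
Finally, forming a list or applying one $\Theta_j$ takes $O(km)$ operations, and $Jkm=O(p\Lambda^8)$.
\end{proof}

\subsection{On the unitary GJBD problem}\label{sub:unitary}

Choose a cap $t\in\{1,\dots,n\}$ on the number of blocks sought. The choice $t=n$ needs no prior knowledge. Set
\begin{equation}\label{eq:par}
s=640\,nt\eps,\qquad\theta=\frac1{100},\qquad\delta=\frac1{8n^2t},\qquad\zeta=\frac{\eps}{80n^2(p+1)} .
\end{equation}
Construct $\Psi=\Psi_J$. Independently, draw a standard Gaussian element $G$ of the Euclidean space of Hermitian matrices with entries in $\F$.

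\begin{theorem}\label{thm:unitary}
For every $\mathcal{A}$ and every $\eps\in(0,1]$, the following holds with probability at least $0.6$.
Let $X\in\F^{n\times n}$ be any Hermitian matrix with $\|X-(\Psi G)_\F\|_F\le\zeta$, and form $(\tau_n,W)$ from $X$ and $\delta$ as in Lemma~\ref{lem:cut}. Then
\begin{equation}\label{eq:main}
\card(\tau_n)\ge\min\{t,t(\eps)\},\qquad\beta(\tau_n,W)\le C_1n^4t^2\eps,
\end{equation}
where $C_1=20480$. The computation takes $\tO(p)$ matrix operations, of which one is an eigendecomposition.
\end{theorem}

\begin{proof}
Let $t'=\min\{t,t(\eps)\}$ and $\ell=1/(4nt)$. Merging blocks does not increase the error.
So there are nonzero orthogonal projectors $P_1,\dots,P_{t'}$ over $\F$, of ranks $n_j$ and with sum $I$, such that
\[
\sum_j\com(P_j)^2=2\sum_i\sum_{j\ne h}\|P_jA_iP_h\|_F^2\le2\eps^2 .
\]
Write $G=G'+D$, where $D=\sum_jg_jP_j$ is the orthogonal projection of $G$ onto the span of the $P_j$.
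Then $g_j\sim N(0,1/n_j)$, and $g_1,\dots,g_{t'},G',\Psi$ are independent.
Put $H=(\Psi G')_\F+D$ and consider four events:
\begin{itemize}
\item[(i)] the conclusions of Theorem~\ref{thm:filter} hold;
\item[(ii)] $\com(D)\le4\eps$;
\item[(iii)] $\|G\|_F\le3n$;
\item[(iv)] the spectrum of $H$ cannot be covered by fewer than $t'$ intervals of length at most $\ell$.
\end{itemize}
We have $\E\com(D)^2=\sum_j\com(P_j)^2/n_j\le2\eps^2$ and $\E\|G\|_F^2\le n^2$.
By Markov's inequality, and by Theorem~\ref{thm:cluster} applied conditionally on $G'$ and $\Psi$, the failure probabilities are at most $1/100$, $1/8$, $1/9$ and $1/10$.
Their sum is below $0.4$. Assume all four events.

By \eqref{eq:keepall},
\[
\|X-H\|_2\le\zeta+\|\Psi D-D\|_F\le\ell/20+32\eps/s=\ell/4 .
\]
Each of the $\card(\tau_n)$ clusters of $X$ has diameter at most $n\delta=\ell/2$.
By Weyl's inequality, $\card(\tau_n)$ intervals of length $\ell$ cover the spectrum of $H$. Event (iv) gives $\card(\tau_n)\ge t'$.

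By \eqref{eq:smooth}, $\com(X)\le3ns+2\sqrt{p+1}\,\zeta\le4ns$.
Lemma~\ref{lem:cut} now gives $\beta(\tau_n,W)\le4ns/\delta=C_1n^4t^2\eps$. The cost comes from Theorem~\ref{thm:filter}.
\end{proof}

\begin{remark}
The error of a run can be computed with $O(p)$ products.
Among $N$ independent runs, keep one with the most blocks among those that meet the error bound. It satisfies \eqref{eq:main} with probability at least $1-0.4^N$.
\end{remark}

\begin{remark}
For $t=n$, \eqref{eq:main} implies $t(\eps)\le\card(\tau_n)\le t(C_1n^6\eps)$.
So the optimal number of blocks is found exactly whenever it is constant over this range of tolerances, whether or not the solution is unique.
\end{remark}

\subsection{On the non-unitary GJBD problem}\label{sub:nonunitary}

A non-unitary diagonalizer can be multiplied by any nonsingular matrix in $\dtau$. We restrict this freedom by the following normalization, which comes from invariant theory \cite{kn}.

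\begin{definition}\label{def:bal}
A set $\{D_i\}$ is balanced if $\sum_i(D_iD_i^{\HH}+D_i^{\HH}D_i)=2I$.
\end{definition}

\begin{theorem}\label{thm:nonunitary}
Let $\kappa\ge1$ and $\eps>0$ be given, with $16\sqrt n\kappa\eps\le1$.
Assume that there exist a partition $\tau_n'$, matrices $E_i$ with $\sum_i\|E_i\|_F^2\le\eps^2$, and a nonsingular $V$ with $\|V\|_2^2\le\kappa$, such that the matrices
\[
D_i=V^{\HH}(A_i-E_i)V
\]
lie in $\mathbb{D}_{\tau_n'}$ and form a balanced set.
Then, from $\mathcal{A}$, $\kappa$ and $\eps$ alone, $\tO(p)$ matrix operations produce $(\tau_n,W)$ such that, with probability at least $1/2$,
\[
\card(\tau_n)\ge\card(\tau_n'),\qquad\beta(\tau_n,W)\le104\,C_1(p+1)\kappa^2n^7\eps .
\]
\end{theorem}

We will reduce this to the unitary problem by minimizing a potential. Put $A_{p+1}=2\eps I$. For positive definite $M$ over $\F$ define
\[
f(M)=\sum_{i=0}^{p+1}\tr(A_i^{\HH}MA_iM)-2\log\det M .
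\]
Let $M=SS^{\HH}$ and $B_i=S^{\HH}A_iS$, and let $H$ be Hermitian with eigenvalues $h_a$.
Let $w_{ab}=\sum_i|(B_i)_{ab}|^2$, with the entries taken in an orthonormal eigenbasis of $H$. Then
\begin{equation}\label{eq:exp}
f(Se^HS^{\HH})=\sum_{a,b}w_{ab}\,e^{h_a+h_b}-2\tr H-2\log\det M .
\end{equation}
In particular, $u\mapsto f(Se^{uH}S^{\HH})$ is convex. Its first and second derivatives at $0$ are $\langle\Gamma,H\rangle$ and $Q(H)$, where
\[
\Gamma=\sum_i(B_iB_i^{\HH}+B_i^{\HH}B_i)-2I,\qquad Q(H)=\sum_i\|B_iH+HB_i\|_F^2 .
\]
Since $x^2/3\le e^x-1-x\le x^2$ for $|x|\le1$, we have for $\|H\|_2\le1/2$
\begin{equation}\label{eq:model}
\langle\Gamma,H\rangle+Q(H)/3\le f(Se^HS^{\HH})-f(M)\le\langle\Gamma,H\rangle+Q(H).
\end{equation}

The outer iteration in the next lemma is the box constrained Newton method, developed for matrix scaling in \cite{cmtv,alow} and for operator scaling in \cite{aglow}.
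What we add is that Theorem~\ref{thm:filter} supplies a good step in $\tO(p)$ matrix operations.

\begin{lemma}\label{lem:newton}
For every $\mathcal{A}$ and $0<\eps\le1/2$, $\tO(p)$ matrix operations produce $M$ with $f(M)\le\min f+\eps^2$, with probability at least $0.99$.
\end{lemma}

\begin{proof}
\emph{Step 1: a bounded region.}
Let $z=\log(1/(2\eps^2))$. The term $i=p+1$ of $f$ and the inequality $\log y\le2\eps^2y+z$ give $f(M)\ge2\eps^2\|M\|_F^2-nz$. Also $f(I)\le n(p+2)$.
Put $\Delta_0=n(p+2+z)$. Then $f(I)-\inf f\le\Delta_0$, and $f(M)\le f(I)$ implies $\|M\|_2\le\mu_+:=\sqrt{\Delta_0}/\eps$.

Put $\mu_-=1/((p+2)\mu_+)$.
If $\|M\|_2\le\mu_+$, raising all eigenvalues of $M$ below $\mu_-$ to $\mu_-$ does not increase $f$.
Indeed, let $N\succeq0$ be the increment. Along $M+uN$, $0\le u\le1$, the derivative of $f$ is at most $(2(p+2)\mu_+-2/\mu_-)\tr N=0$.
Hence $f$ has a minimizer $M_*$ with spectrum in $[\mu_-,\mu_+]$.
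We start at $M=I$ and raise the small eigenvalues after each update. As the updates will not increase $f$, all iterates have spectrum in the same interval.
Let $R=\log(\mu_+/\mu_-)$, so that $1\le R=O(\log(np/\eps))$.

\emph{Step 2: the update.}
Take $S=M^{1/2}$, and in this proof let $\com$ refer to the matrices $\left[\begin{smallmatrix}0&B_i\\B_i&0\end{smallmatrix}\right]$, $0\le i\le p+1$.
Put $s=\eps/\sqrt{4nR}$. Apply Theorem~\ref{thm:filter} to these matrices divided by $\mu_+$, with threshold $s/\mu_+$.
After multiplying the thresholds by $\mu_+$, we have \eqref{eq:smooth} and \eqref{eq:keep} with $s_J=s$.

For a Hermitian $K$ of order $n$ let $\widehat K=\diag(K,-K)$.
For a Hermitian $Y$ of order $2n$ with diagonal blocks $Y_{11},Y_{22}$, let $\varpi(Y)=\frac12(Y_{11}-Y_{22})_\F$.
The off-diagonal blocks of the $i$th commutator with $Y$ are $B_iY_{22}-Y_{11}B_i$ and $B_iY_{11}-Y_{22}B_i$. Subtracting them, we find
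\[
Q(\varpi(Y))\le\tfrac12\com(Y)^2 .
\]
Directly from the definitions,
\[
\com(\widehat K)^2=2Q(K),\qquad\|\varpi(Y)\|_2\le\|Y\|_2,\qquad\langle\Gamma,\varpi(Y)\rangle=\tfrac12\langle\widehat\Gamma,Y\rangle .
\]
For $0\le j\le J$ compute $\Gamma_j=\frac12\Psi_j^*\widehat\Gamma$ and
\[
\chi_j=\min_{\|Y\|_2\le1/2}\Big(\langle\Gamma_j,Y\rangle+\tfrac12s_j^2\|Y\|_F^2\Big)\le0 .
\]
The minimizer $Y_j$ is obtained by clipping the eigenvalues of $-\Gamma_j/s_j^2$ to $[-\frac12,\frac12]$.
Choose the $j$ with the least $\chi_j$, put $H=\varpi(\Psi_jY_j)$, and replace $M$ by $Se^HS$.
By \eqref{eq:smooth}, $Q(H)\le\frac12s_j^2\|Y_j\|_F^2$. So \eqref{eq:model} shows that $f$ decreases by at least $|\chi_j|$.

\emph{Step 3: progress.}
Suppose that $\Delta=f(M)-f(M_*)\ge\eps^2$. Let $K=\log(S^{-1}M_*S^{-1})/(2R)$, so that $\|K\|_2\le1/2$.
By \eqref{eq:model} and convexity,
\[
\langle\Gamma,K\rangle+Q(K)/3\le-\Delta/(2R).
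\]
Put $Z_j=(I-\Theta_j)\widehat K$ for $j<J$, and $Z_J=\widehat K$.
Then $\|Z_j\|_2\le1$, and \eqref{eq:tele} gives $\sum_j\langle\Gamma_j,Z_j\rangle=\langle\Gamma,K\rangle$.
By \eqref{eq:keep}, $s_j^2\|Z_j\|_F^2\le72r^2Q(K)$ for $j<J$. Also $s_J^2\|Z_J\|_F^2\le ns^2$.
Test $\chi_j$ with $Y=cZ_j$, where $c=1/(108(J+1)r^2)$, and sum over $j$:
\[
\sum_{j=0}^J\chi_j\le c\big(\langle\Gamma,K\rangle+Q(K)/3+ns^2\big)\le-\frac{c\Delta}{4R}.
\]
Each update therefore multiplies $\Delta$ by at most $1-c/(4R(J+1))$.
So $O(R\Lambda^4\log(\Delta_0/\eps^2))$ updates suffice, and each takes $\tO(p)$ matrix operations.
Use a fresh filter for each update, with $\theta$ a sufficiently high fixed power of $\eps/(np)$. A union bound gives the stated probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonunitary}]
Compute $M$ by Lemma~\ref{lem:newton}. For the analysis, write $M=Ve^HV^{\HH}$ with $H$ Hermitian, and put $S=Ve^{H/2}$.
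Regard $D=(D_i)_{i=0}^p$ and $N=(V^{\HH}E_iV)_{i=0}^p$ as vectors, with the real Frobenius inner product.
Let $\mathcal{T}$ be the self-adjoint map $(X_i)\mapsto(e^{H/2}X_ie^{H/2})$, and put
\[
d=\|\mathcal{T}D-D\|_F,\qquad a=\|\mathcal{T}N\|_F\le\eps\|M\|_2,\qquad b=\|N\|_F\le\eps\kappa .
\]
Form the weights $w_{jl}$ from $D$ in an eigenbasis of $H$, and let $x_{jl}=h_j+h_l$.
Since $D$ is balanced, $\sum w_{jl}x_{jl}=2\tr H$. As $e^x-1-x\ge(e^{x/2}-1)^2$ for all real $x$,
\[
\|\mathcal{T}D\|_F^2-\|D\|_F^2-2\tr H=\sum_{j,l}w_{jl}(e^{x_{jl}}-1-x_{jl})\ge d^2 .
\]
Moreover,
\[
\langle\mathcal{T}D,\mathcal{T}N\rangle-\langle D,N\rangle=\langle\mathcal{T}D-D,\mathcal{T}N+N\rangle\ge-d(a+b).
\]
Using $2d(a+b)\le d^2/2+4a^2+4b^2$, we obtain
\begin{align*}
\eps^2\ge f(M)-f(VV^{\HH})
&\ge d^2-2d(a+b)+a^2-b^2+4\eps^2\big(\|M\|_F^2-\|VV^{\HH}\|_F^2\big)\\
&\ge d^2/2+\eps^2\|M\|_2^2-9n\kappa^2\eps^2 .
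\end{align*}
Thus $\|M\|_2\le\sqrt{10n}\,\kappa$ and $d\le\sqrt{20n}\,\kappa\eps$. It follows that
\begin{equation}\label{eq:close}
\Big(\sum_{i=0}^p\|S^{\HH}A_iS-D_i\|_F^2\Big)^{1/2}\le d+a\le8\sqrt n\kappa\eps\le\tfrac12 .
\end{equation}

Let $x$ be a unit vector. The vector obtained by stacking all $D_ix$ and $D_i^{\HH}x$ has norm $\sqrt2$.
So \eqref{eq:close} gives $\sqrt2/2\le\sqrt{2(p+1)}\,\|S\|_2\|Sx\|_2$, whence
\begin{equation}\label{eq:inv}
\|M^{-1}\|_2\le4(p+1)\|M\|_2\le13(p+1)\sqrt n\kappa .
\end{equation}

The matrix $M^{-1/2}S$ is unitary, and $\|D_i\|_2\le\sqrt2$.
By \eqref{eq:close}, the matrices $\frac12M^{1/2}A_iM^{1/2}$, $0\le i\le p$, have norm at most one. They admit a unitary diagonalizer for $\tau_n'$ with error at most $\eps'=4\sqrt n\kappa\eps$.
Apply Theorem~\ref{thm:unitary} to them with $\eps'$ and $t=n$. It returns $(\tau_n,W_0)$ with $\card(\tau_n)\ge\card(\tau_n')$ and error at most $C_1n^6\eps'$.
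Put $W=M^{1/2}W_0$. Transforming the perturbation back gives $\beta(\tau_n,W)\le2\|M^{-1}\|_2C_1n^6\eps'$, and \eqref{eq:inv} yields the claim.
\end{proof}

The balance hypothesis can be checked one block at a time. The next lemma shows that it is mild.

\begin{lemma}\label{lem:generic}
A set $\{D_i\}_{i=0}^p\subset\F^{\nu\times\nu}$, $p\ge1$, is congruent to a balanced set if $D_0+D_0^{\HH}\succ0$.
The same is true of all sets outside a subset of $(\F^{\nu\times\nu})^{p+1}$ of Lebesgue measure zero.
\end{lemma}

\begin{proof}
Let $f_0$ be the potential of $\{D_i\}$ without the extra term $i=p+1$. Formula \eqref{eq:exp} applies to it.
At a minimizer $\Gamma=0$, which gives a balancing congruence.
If there is no minimizer, the closed star-shaped set $\{H\mid f_0(e^H)\le f_0(I)\}$ is unbounded, so it contains a ray.
Let its direction $H\ne0$ have eigenvalues $h_1\ge\dots\ge h_\nu$.
By \eqref{eq:exp}, $\tr H\ge0$, and $w_{ab}=0$ whenever $h_a+h_b>0$.
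In particular $h_1>0$ and $w_{11}=0$. This is impossible if $D_0+D_0^{\HH}\succ0$, and for $\nu=1$ it forces all $D_i=0$.

For $\nu\ge2$ we have $\sum_{x=1}^{\nu-1}(h_x+h_{\nu-x})=2(h_1+\dots+h_{\nu-1})>0$. So $h_x+h_{\nu-x}>0$ for some $1\le x\le\nu/2$.
The leading $x$-by-$(\nu-x)$ and $(\nu-x)$-by-$x$ submatrices of every $D_i$ then vanish in the eigenbasis of $H$.
These are $2x\nu-3x^2>0$ independent conditions on each matrix, and they depend only on a flag of subspaces of dimensions $x$ and $\nu-x$.
Such flags form a manifold of the same dimension $2x\nu-3x^2$ over $\F$. As there are at least two matrices, the exceptional sets have measure zero.
\end{proof}

\begin{corollary}\label{cor:def}
Let $A_0$ be Hermitian with $A_0\succeq\alpha I$, and let $0<48\sqrt n\eps\le\alpha$.
Then $\tO(p)$ matrix operations produce, with probability at least $1/2$, a pair $(\tau_n,W)$ that has backward error $O(pn^7\eps/\alpha^2)$ and at least as many blocks as any nonsingular diagonalizer of backward error at most $\eps$.
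\end{corollary}

\begin{proof}
Take such a diagonalizer with the most blocks, and its perturbations $E_i$. The Hermitian part of $A_0-E_0$ is at least $\alpha I/2$.
By Lemma~\ref{lem:generic}, each family of diagonal blocks can be balanced. Let $V$ be the resulting diagonalizer.
Then $\frac\alpha2\|V\|_2^2\le\|D_0\|_2\le\sqrt2$, so Theorem~\ref{thm:nonunitary} applies with $\kappa=3/\alpha$.
\end{proof}

\section{Numerical method}\label{sec:method}

The proofs describe a method in three stages.
\begin{description}
\item[Stage 1 -- balancing.] This stage is used only for the non-unitary problem.
Compute $M$ by Lemma~\ref{lem:newton}. Replace $A_i$ by $\frac12M^{1/2}A_iM^{1/2}$ and $\eps$ by $4\sqrt n\kappa\eps$.
\item[Stage 2 -- filtering.] With the parameters \eqref{eq:par}, build the lists of random words, draw $G$, and compute $X=(\Psi G)_\F$.
\item[Stage 3 -- cutting.] Diagonalize $X$ and cut its spectrum at all gaps wider than $\delta$.
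If Stage 1 was used, multiply the eigenvector matrix by $M^{1/2}$ on the left.
\end{description}

Stages 2 and 3 need little precision.
We use the following result of Shah \cite{shah}, which builds on \cite{banks}.
Fix $\omega_0$ larger than the exponent of matrix multiplication. Given a complex Hermitian $X$ and a small $\zeta'>0$, a randomized algorithm uses $n^{\omega_0}\log^{O(1)}(n/\zeta')$ bit operations and returns, with probability at least $0.99$, a diagonal $D$ and a matrix $U$ such that the singular values of $U$ are within $\zeta'$ of one and $\|X-UDU^{\HH}\|_2\le\zeta'\|X\|_2$.

\begin{theorem}\label{thm:bit}
For $\F=\mathbb{C}$, Stages 2 and 3 can be carried out with $\tO(pn^{\omega_0})$ bit operations, reading $O(\log(np/\eps))$ bits of each input entry.
With probability at least $1/2$ they return $\tau_n$ and a matrix within $\eps$, in the $2$-norm, of a unitary $W$ that satisfies \eqref{eq:main}.
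\end{theorem}

\begin{proof}
Work in fixed point. Compute each product or average exactly and round it, with an error of at most $u$ in the Frobenius norm.
The indices that define the random words do not depend on the data, so we compare with the exact computation for the same indices and the same $G$.
Sampling the indices, and sampling $G$ to accuracy $u$, takes a polylogarithmic number of bit operations per scalar, apart from a total failure probability of $0.01$.

List $0$ is obtained to accuracy $u$ from $O(\log(1/u))$ terms of
\[
(I-\imath H)^{-1}=(I+\imath H)\sum_{l\ge0}2^{-l-1}(I-H^2)^l .
\]
Suppose list $j$ has errors at most $u_j$ in the $2$-norm, where $u\le u_j\le1/(2m)$. Then list $j+1$ has errors at most $(1+u_j+u)^m-1\le4mu_j$.
For small $u$, all lists therefore have errors at most $(4m)^Ju\le r^{4J}u$. By the choice of $J$, the factor $r^{4J}$ is polynomial in $np/\eps$.

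Applying $\Psi$ consists of $Jm$ averaging steps, each of which is a contraction in exact arithmetic.
On event (iii) in the proof of Theorem~\ref{thm:unitary}, each step adds an error $O(nr^{4J}u)$.
Take $u$ to be a sufficiently high fixed power of $\eps/(np)$. The Hermitian part of the computed matrix is then within $\zeta/2$ of $\Psi G$.
All numbers have $O(\log(np/\eps))$ bits, so each product costs $\tO(n^{\omega_0})$ bit operations.

Call the eigensolver with $\zeta'$ another such power, and let $W$ be the unitary polar factor of $U$.
Then $\|U-W\|_2\le\eps$, and $X=W(\operatorname{Re}D)W^{\HH}$ is within $\zeta$ of $\Psi G$ in the Frobenius norm.
Theorem~\ref{thm:unitary} applies to this $X$, whose eigenvalues are known exactly.
\end{proof}

\section{Conclusion}\label{sec:con}

For every matrix set, the optimal number of blocks in the approximate unitary or orthogonal GJBD problem can be attained if the tolerance is relaxed by a factor polynomial in $n$.
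The cost is $\tO(p)$ matrix operations, and no spectral gap enters the cost or the error.
After a balancing stage, the same method competes with all non-unitary diagonalizers of moderate norm whose blocks are balanced.

Three limitations remain.
The powers of $n$ in the error and of the logarithm in the cost are large, and we report no numerical experiments.
The balancing stage has been analyzed only in exact arithmetic.
Finally, Theorem~\ref{thm:nonunitary} makes no claim about blocks that cannot be balanced, so it does not contain the results of \cite{ccs} for such blocks.

\end{document}
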